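# The Critical Dimension of Asymptotic Confidence Ellipsoids for Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized kernel methods admit asymptotic confidence ellipsoids for the values of the regularized risk minimizer at any fixed number of points. This article asks how many points such an ellipsoid can carry at sample size $n$. For the Gaussian kernel and a uniform design on an interval, the answer is $\frac12\sqrt{n\log n}$. Below this threshold the coverage probability tends to the nominal level. Above it the coverage tends to zero, provided that the regularization bias does not vanish at the ends of the interval. The threshold does not depend on the positions of the points, the kernel width, the regularization parameter or the smooth loss. We also find the exact threshold for design densities which vanish like a power at the boundary. A general criterion shows that $o(n^{2/3})$ points are admissible for Matérn kernels on regular grids. For the Gaussian kernel, a simple correction of the covariance estimator reaches this range up to logarithms.

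## 1 Introduction

A regularized kernel method estimates the minimizer $f_{P,\lambda_0}$ of a penalized risk in a reproducing kernel Hilbert space $H$. For smooth losses, the estimator is asymptotically normal in $H$ [8]. Hable [9] constructed a consistent covariance estimator and obtained asymptotically correct confidence ellipsoids for
$$\big(f_{P,\lambda_0}(t_1),\dots,f_{P,\lambda_0}(t_m)\big).$$
His result holds for every fixed $m$ and needs almost no assumptions on the distribution $P$. To learn about the shape of the function, however, one would like to use many points. In the simulation in [9, Table 1], with the Gaussian kernel, a uniform design and $n=250$, the nominal coverage of 95% becomes 92.7%, 91.6% and 79.4% for $m=1,4,7$. This suggests the question: *how fast may $m$ grow with $n$?*

We show that there is a sharp threshold in this setting, namely $m=\frac12\sqrt{n\log n}$. Its cause is the boundary of the design, even if all the $t_j$ lie close together in the interior.

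The mechanism is as follows. An ellipsoid makes a statement about every linear combination of the $m$ values. For the Gaussian kernel, the representers of these combinations are essentially the polynomials of degree $m$. Some of these polynomials are small at all observations but have a large integral near an endpoint. For such a combination, both the estimate and its estimated variance are small. The true value is proportional to the integral of the polynomial against the regularization bias, and this is large.

Other work on inference for kernel methods treats the bootstrap [4], confidence bands for kernel ridge regression [15], and linear functionals for Sobolev kernels [18]. These procedures do not invert an estimated covariance matrix of growing size. Chi-squared approximations in growing dimension have been studied for exponential families [13], where the range $o(n^{2/3})$ appears, for moment restrictions [7], and for quadratic forms [11]. To the best of our knowledge, neither a growth condition nor a failure result was known for the ellipsoids of [9].

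The closest earlier work on the mechanism is in approximation theory. The growth of polynomials which are bounded at equidistant points was studied by Coppersmith and Rivlin [6] and, with sharp bounds, by Rakhmanov [14]. Other deterministic nodes are treated in [1], and a Runge phenomenon for Gaussian interpolation in [12]. For random nodes, the degree at which least squares becomes unstable is known up to logarithmic factors [5, 19]. We need the exact exponential growth rate for random nodes inside this logarithmic window. It is given in Proposition 3.6 and appears to be new.

Section 2 recalls the ellipsoid. Subsection 3.1 contains a criterion for arbitrary kernels and the sharp threshold, and Subsection 3.2 contains the corrected estimator. Examples follow in Section 4. The proofs are collected in the appendix.

## 2 Regularized Kernel Methods

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with law $P$, where $X$ takes values in a compact set $\mathcal X\subset\mathbb R^d$ and has law $P_X$. Let $k$ be a continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $H$, and put $\Phi(x)=k(\cdot,x)$. Let $L(x,y,t)\ge0$ be a measurable loss which is convex in $t$. Primes denote derivatives in $t$. For a fixed $\lambda_0>0$ and a possibly data-dependent $\Lambda_n>0$, let $f_0=f_{P,\lambda_0}$ and $\hat f$ minimize, respectively,
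$$\mathbb E L(X,Y,f(X))+\lambda_0\|f\|_H^2\qquad\text{and}\qquad \frac1n\sum_{i=1}^nL(X_i,Y_i,f(X_i))+\Lambda_n\|f\|_H^2 .$$

Consider $\psi(f)=(\langle f,h_1\rangle_H,\dots,\langle f,h_m\rangle_H)^{\mathsf T}$, where $h_1,\dots,h_m\in H$ are deterministic and linearly independent in $L_2(P_X)$. Both $m<n$ and the $h_j$ may depend on $n$. Function values correspond to $h_j=\Phi(t_j)$. Define
$$K_nf=2\Lambda_nf+\frac1n\sum_{i=1}^nL''(X_i,Y_i,\hat f(X_i))f(X_i)\Phi(X_i),\qquad \mathbf u_n(x)=\big((K_n^{-1}h_j)(x)\big)_{j\le m}.$$
The estimator $\hat\Sigma_n$ of [9] is the empirical covariance matrix, with divisor $n$, of the vectors $L'(X_i,Y_i,\hat f(X_i))\,\mathbf u_n(X_i)$.

Fix $\alpha\in(0,1)$ and let $\chi^2_{m,\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_m$. For a positive semidefinite matrix $\Sigma$, put
$$C_n(\Sigma)=\Big\{v\in\mathbb R^m:\ n\big(a^{\mathsf T}(v-\psi(\hat f))\big)^2\le\chi^2_{m,\alpha}\,a^{\mathsf T}\Sigma a\ \text{ for all }a\in\mathbb R^m\Big\}.$$
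If $\hat\Sigma_n$ is invertible, then $C_n(\hat\Sigma_n)$ is the ellipsoid of [9]. We call a confidence set *asymptotically correct* if the probability that it contains $\psi(f_0)$ tends to $1-\alpha$.

## 3 Confidence Ellipsoids of Increasing Dimension

### 3.1 Theory

The following conditions are in force throughout.

**Assumption 3.1.** We have $\mathbb EL(X,Y,0)<\infty$ and $\sqrt n(\Lambda_n-\lambda_0)\to0$ in probability. On every bounded $t$-interval, $L''$ exists and is bounded and Lipschitz in $t$, uniformly in $(x,y)$. The score $\xi=L'(X,Y,f_0(X))$ satisfies
$$\sup_x\mathbb E[\xi^4|X=x]<\infty,\qquad \inf_x\operatorname{Var}(\xi|X=x)>0,\qquad \lim_{\eta\downarrow0}\sup_x\Pr(|\xi|\le\eta\,|X=x)=0 .$$

Let $\|\cdot\|$ be the norm of $L_2(P_X)$. The span of the representers and its leverage function are
$$V_n=\operatorname{span}\{h_1,\dots,h_m\},\qquad \Gamma_n(x)=\sup\{h(x)^2:\ h\in V_n,\ \|h\|\le1\}.$$
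Note that $\int\Gamma_n\,dP_X=m$. With a view to Subsection 3.2, we allow an extra term in the covariance estimator. For a deterministic measure $\nu_n$ on $\mathcal X$ of mass at most one, put
$$\hat\Sigma_n^\nu=\hat\Sigma_n+\int\mathbf u_n\mathbf u_n^{\mathsf T}\,d\nu_n,\qquad B_n=\frac1n\int\Gamma_n^2\,dP_X+\int(1+\Gamma_n)\,d\nu_n .$$
The original estimator corresponds to $\nu_n=0$. The conditions of the first theorem involve neither the loss nor $\lambda_0$.

**Theorem 3.2.** *Suppose that there are $\vartheta\in(0,1)$ and numbers $s_n\in(0,1]$ such that, with probability tending to one,*
$$\frac1n\sum_{i\le\vartheta n}h(X_i)^2+\int h^2d\nu_n\ \ge\ s_n\|h\|^2\qquad\text{for all }h\in V_n.\tag{1}$$
*If $\liminf s_n\sqrt m>0$ and $B_n=o(s_n\sqrt m)$, then $C_n(\hat\Sigma^\nu_n)$ is asymptotically correct.*

**Corollary 3.3.** *The ellipsoid $C_n(\hat\Sigma_n)$ is asymptotically correct if $\|\Gamma_n\|_\infty=o(n/\log n)$ and $\int\Gamma_n^2\,dP_X=o(n\sqrt m)$. In particular, this is the case if $\|\Gamma_n\|_\infty=O(m)$ and $m=o(n^{2/3})$.*

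Theorem 3.2 allows $s_n\to0$. Thus the ellipsoid can be correct although the variance is underestimated by an unbounded factor in some directions. This is essential for the main result.

**Assumption 3.4.** Let $\mathcal X=[-1,1]$ and $k(x,t)=\exp(-\gamma(x-t)^2)$ with a fixed $\gamma>0$. For some $q\ge1$ and some continuous $\rho>0$, the design has the density
$$\frac{\rho(x)}{J_q}\,(1-x^2)^{(q-1)/2},\qquad J_q=\int_0^\pi\sin^q\theta\,d\theta .$$
The functional $\psi$ evaluates $f$ at arbitrary points $t_1,\dots,t_m\in\mathcal X$. A point which occurs $s$ times contributes the derivatives of orders $0,\dots,s-1$.

The uniform design has $q=1$ and $\rho=1$. Put $\rho_*=\min\{\rho(-1),\rho(1)\}$, $b(x)=\mathbb E[\xi|X=x]$, and
$$m_n^*=(\rho_*n)^{\frac1{q+1}}\Big(\frac{\log n}{4q}\Big)^{\frac q{q+1}} .$$

**Theorem 3.5.** *Let Assumption 3.4 hold and fix $\varepsilon_0\in(0,1)$.*

*(a) If $m\le(1-\varepsilon_0)m_n^*$, then $C_n(\hat\Sigma_n)$ is asymptotically correct.*

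*Suppose in addition that $b$ has nonzero limits at $-1$ and $1$.*

*(b) If $m\ge(1+\varepsilon_0)m_n^*$, then $\Pr\big(\psi(f_0)\in C_n(\hat\Sigma_n)\big)\to0$.*

*(c) For every $a>0$ there is a constant $\sigma$ such that $m\ge\sigma m_n^*$ implies $\Pr\big(\psi(f_0)\in C_n(n^a\hat\Sigma_n)\big)\to0$.*

The constant in $m_n^*$ comes from the next result. Let $\mathcal P_N$ denote the real polynomials of degree at most $N$.

**Proposition 3.6.** *Let the design be as in Assumption 3.4. Let $N=N_n$ be integers such that*
$$T=N\Big(\frac N{\rho_*n}\Big)^{1/q}$$
*is of exact order $\log n$. Then, in probability,*
$$\frac1T\log\sup_{0\ne p\in\mathcal P_N}\frac{\|p\|_\infty}{\max_{i\le n}|p(X_i)|}\ \longrightarrow\ c_q:=\frac q{q+1}.$$

For $N\approx m$, the boundary adds about $e^{2c_qT}$ to the Wald statistic. This competes with the standard deviation $\sqrt{2m}$ of the chi-squared distribution, and the two balance at $m_n^*$.

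### 3.2 A Corrected Covariance Estimator

Theorem 3.5(c) shows that rescaling the ellipsoid is not an effective remedy. Instead, one can add $m$ pseudo-observations, spread according to the arcsine law, to the covariance estimator:
$$\tilde\Sigma_n=\hat\Sigma_n+\frac m{n\pi}\int_0^\pi\mathbf u_n(\cos\theta)\,\mathbf u_n(\cos\theta)^{\mathsf T}\,d\theta .$$
Pseudo-observations are a familiar repair of the binomial Wald interval [2], and the arcsine law is known to be a stable design for polynomial least squares [5].

**Theorem 3.7.** *Under Assumption 3.4, $C_n(\tilde\Sigma_n)$ is asymptotically correct if $m^{q+1/2}(\log n)^2=o(n)$.*

The correction requires no knowledge of $q$ or $\rho$, and it leaves the centre of the ellipsoid unchanged. The function $\mathbf u_n$ is already available from the algorithm in [9, Subsection 3.2], so only one-dimensional integrals have to be added.

## 4 Applications

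*The loss function.* The conditions on $L$ and $\xi$ in Assumption 3.1 hold, and $b$ is continuous, in the following settings.

(A) Regression with the least-squares loss or the logistic regression loss of [9], where $Y-f^*(X)$ is independent of $X$ for a continuous $f^*$ and has mean zero, a continuous distribution function and a finite fourth moment.

(B) Classification with the loss $\log(1+e^{-yt})$, where $\Pr(Y=1|X=x)$ is continuous with values in $(0,1)$.

*The condition at the endpoints.* For the least-squares loss, $b=2(f_{P,\lambda_0}-f^*)$. The condition in Theorem 3.5(b) then says that the regularized solution misses the regression function at $\pm1$. This holds for all $f^*\in C[-1,1]$ outside two hyperplanes.

**Example 1: Uniform design.** The threshold is $\frac12\sqrt{n\log n}$ on every interval, since an affine change of variable only alters $\gamma$. It is the same for $m$ equidistant values and for the first $m$ Taylor coefficients at one point. The corrected ellipsoid is asymptotically correct for $m=o\big(n^{2/3}(\log n)^{-4/3}\big)$. □

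**Example 2: A bell-shaped design.** For the density $\frac{15}{16}(1-x^2)^2$ we have $q=5$. The threshold drops to $n^{1/6}(\log n/20)^{5/6}$. □

**Example 3: Arcsine design.** If Assumption 3.4 holds with $q=0$, inequality (14) below gives $\|\Gamma_n\|_\infty=O(m+\log^2n)$. By Corollary 3.3, the uncorrected ellipsoid is asymptotically correct for $m=o(n^{2/3})$. □

**Example 4: Matérn kernels.** Let $\mathcal X$ be a cube and let the design density be bounded below. Take a product of one-dimensional Matérn kernels of half-integer order, and a regular grid of $m=M^d$ points which includes the vertices. For $d=1$, every $h\in V_n$ solves one fixed linear differential equation with constant coefficients between neighbouring grid points. Rescaling a cell to unit length and using compactness gives $\sup h^2\le CM\int h^2dx$ on the cell. Leverage functions of tensor products multiply under Lebesgue measure, so $\|\Gamma_n\|_\infty=O(m)$ for every $d$. Hence $m=o(n^{2/3})$ is admissible. □

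**Example 5: The Gaussian kernel in several dimensions.** Let $\mathcal X=[-1,1]^d$, with a design density bounded above and below. Let the $m=M^d$ points form any product grid with $M$ points per axis. Then $C_n(\hat\Sigma_n)$ is asymptotically correct if $m=o(\sqrt{n/\log n})$. Its coverage tends to zero if $m/(\sqrt n\log^dn)\to\infty$ and $b$ has a nonzero limit at some vertex. The proof is at the end of the appendix. □

## 5 Conclusions

For fixed $m$, the validity of the confidence ellipsoid hardly depends on the kernel or the design. For growing $m$, both matter. With the Gaussian kernel, the admissible number of points is determined by the design density at the boundary, and the coverage falls from the nominal level to zero within a factor $1+o(1)$ of $m_n^*$. The failure occurs in exact arithmetic and is separate from the numerical ill-conditioning of Gaussian kernel matrices.

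The threshold is asymptotic on a logarithmic scale, so it should not be read as a numerical rule for small samples. We have not determined the coverage at $m\sim m_n^*$ or the exact logarithmic factor for $d\ge2$. The ranges in Corollary 3.3 and Theorem 3.7 are only shown to be sufficient.

## 6 Appendix: Proofs

Write $l=\log n$. The constants $c,C>0$ may change from line to line and depend neither on $n$ nor on the $h_j$. "W.h.p." means with probability tending to one. The empirical mean, $L_2$-norm, variance and covariance are denoted by $\mathbb P_n$, $\|\cdot\|_n$, $\operatorname{Var}_n$ and $\operatorname{Cov}_n$. The symbol $P[\cdot]$ denotes integration over $(X,Y)$ with the data held fixed. Inside these expressions, $g$ stands for $g(X)$.

We use the following consequence of the matrix Bernstein inequality [17, Theorem 1.4].

**(M)** Let $E$ be a $D$-dimensional function space with a Hilbert norm $\|\cdot\|_*\ge\|\cdot\|$. Suppose that $h(x)^2\le\beta\|h\|_*^2$ for all $h\in E$ and all $x$ outside a Borel set $A$. Then, with probability at least $1-2De^{-n/(10\beta)}$,
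$$\big|(\mathbb P_n-P)[h^21_{A^c}]\big|\le\tfrac12\|h\|_*^2\qquad\text{for all }h\in E.$$

### Proof of Theorem 3.2

Step 1 uses only Assumption 3.1. Steps 2–4 use, in addition, only $B_n=o(\sqrt m)$.

*Step 1: A variational formula.* Put $\tau=\lambda_0/\Lambda_n$ and
$$\kappa=L''(X,Y,f_0(X)),\qquad\hat\xi=\tau L'(X,Y,\hat f(X)),\qquad\hat\kappa=\tau L''(X,Y,\hat f(X)).$$
The operators
$$Kg=2\lambda_0g+P[\kappa g\Phi],\qquad \hat Kg=\tau K_ng=2\lambda_0g+\mathbb P_n[\hat\kappa g\Phi]$$
are self-adjoint on $H$, and their inverses have norm at most $1/(2\lambda_0)$. The first-order conditions are $2\lambda_0f_0=-P[\xi\Phi]$ and $2\lambda_0\hat f=-\mathbb P_n[\hat\xi\Phi]$. Since $L'$ is nondecreasing in $t$, they give
$$2\lambda_0\|\hat f-f_0\|_H\le\|\tau\mathbb P_n[\xi\Phi]-P[\xi\Phi]\|_H=O_P(n^{-1/2}).$$
Define $\Delta$ by $\hat\xi=\tau\xi+\hat\kappa(\hat f-f_0)+\Delta$. Uniformly in $(x,y)$,
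$$|\Delta|=O_P(n^{-1}),\qquad|\hat\kappa-\kappa|=O_P(n^{-1/2}),\qquad|\hat\xi-\xi|\le O_P(n^{-1/2})(1+|\xi|).\tag{2}$$
Moreover, $\hat K(\hat f-f_0)=P[\xi\Phi]-\mathbb P_n[(\tau\xi+\Delta)\Phi]$.

For $g$ in the deterministic space $G=K^{-1}V_n$, put $\hat g=\hat K^{-1}Kg$ and
$$\begin{aligned}\mathcal L(g)&=-\sqrt n\,\langle Kg,\hat f-f_0\rangle_H=\sqrt n\big(\mathbb P_n[(\tau\xi+\Delta)\hat g]-P[\xi\hat g]\big),\\ Q(g)&=\operatorname{Var}_n(\hat\xi\hat g)+\tau^2\int\hat g^2d\nu_n .\end{aligned}\tag{3}$$
We also write $Q$ for the associated bilinear form. If $Kg=\sum a_jh_j$, then $Q(g)=a^{\mathsf T}\hat\Sigma_n^\nu a$. Hence the confidence set contains $\psi(f_0)$ if and only if
$$W:=\sup_{g\in G}\{2\mathcal L(g)-Q(g)\}\le\chi^2_{m,\alpha}.$$

*Step 2: Basic estimates.* Equip $G$ with the inner product $\operatorname{Cov}(\xi g,\xi h)$ and the norm $|\cdot|$. By Assumption 3.1, $c\|g\|\le|g|\le C\|g\|$. This is a norm because $\|g\|=0$ implies $\|Kg\|=0$, and $Kg\in V_n$. Identify $G$ with $\mathbb R^m$ through an orthonormal basis $\mathbf g=(g_1,\dots,g_m)^{\mathsf T}$, and define
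$$Z_i=\xi_i\mathbf g(X_i)-P[\xi\mathbf g],\qquad U=n^{-1/2}\sum_iZ_i,\qquad S=\frac1n\sum_iZ_iZ_i^{\mathsf T}.$$
The $Z_i$ are centred with covariance $I$, and $|P[\xi\mathbf g]|\le C$. As an element of $G$, the vector $U$ is the function $U^{\mathsf T}\mathbf g$.

We have $2\lambda_0g=Kg-P[\kappa g\Phi]$, where $\|P[\kappa g\Phi]\|_\infty\le C\|g\|$ and $\|Kg\|\le C\|g\|$. Therefore
$$|\mathbf g(x)|^2\le C(1+\Gamma_n(x)),\qquad\mathbb E|Z_1|^4\le CnB_n.\tag{4}$$
Put $\delta=\sqrt{m/n}$ and $\bar B_n=\sqrt{B_n}+B_n$. By Jensen's inequality, $m\delta^2\le B_n$. In particular $\delta\to0$, and $\bar B_n=o(\sqrt m)$.

Let $v=v(X,Y)$ satisfy $\mathbb E[v^2|X]\le C$. Summing second moments over the basis shows that, uniformly in $|g|\le1$,
$$\|(\mathbb P_n-P)[vg\Phi]\|_H+|(\mathbb P_n-P)[vg]|=O_P(\delta),\qquad\|vg\|_n=O_P(\sqrt m).\tag{5}$$
Now $\hat g-g=-\hat K^{-1}(\hat K-K)g$. Put
$$R(g)=\hat\xi\hat g-\xi g=(\hat\xi-\xi)\hat g+\xi(\hat g-g).$$
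By (2) and (5), uniformly in $g\in G$,
$$\|\hat g-g\|_H+\|R(g)\|_n\le O_P(\delta)|g|.\tag{6}$$
Next,
$$\mathcal L(g)-U^{\mathsf T}g=\big\langle\hat g-g,\sqrt n(\mathbb P_n-P)[\xi\Phi]\big\rangle_H+\sqrt n(\tau-1)\mathbb P_n[\xi\hat g]+\sqrt n\,\mathbb P_n[\Delta\hat g].$$
The first and third terms are $O_P(\delta)|g|$, and $\mathbb P_n[\xi\hat g]=O_P(1)|g|$. Thus, uniformly in $g$,
$$|\mathcal L(g)-U^{\mathsf T}g|\le o_P(1)|g|.\tag{7}$$
Finally, $\mathbb E[U(X_1)^2|X_1,Y_1]\le|\mathbf g(X_1)|^2(1+|Z_1|^2/n)$. By (4), every Borel set $A$ satisfies
$$\mathbb E\big\|(1+|\xi|)U1_A\big\|_n^2\le C\int_A(1+\Gamma_n)\,dP_X+CB_n.\tag{8}$$

*Step 3: The value at $U$.* We show that
$$2\mathcal L(U)-Q(U)=|U|^2+o_P(\sqrt m).\tag{9}$$
Put $M_i=Z_iZ_i^{\mathsf T}-I$ and $a_i=|Z_i|^2-1$. By (4), the Frobenius norm satisfies $\mathbb E\|S-I\|_F^2\le CB_n$. Split
$$U^{\mathsf T}(S-I)U=n^{-2}\sum_{i,j,j'}Z_j^{\mathsf T}M_iZ_{j'}$$
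according to the coincidences among the indices.

- Terms with three distinct indices are orthogonal unless their index sets agree. Their total has second moment at most $Cn^{-1}\mathbb E\operatorname{tr}M_1^2\le CB_n$.
- The terms with $j=j'$ add up to $\operatorname{tr}((S-I)S)=\|S-I\|_F^2+\operatorname{tr}(S-I)=O_P(\bar B_n)$.
- The remaining terms add up to $2n^{-2}\sum_{i\ne j}a_iZ_i^{\mathsf T}Z_j$. A sum over $i\ne j$ is four times the average, over all subsets $\mathcal I\subset\{1,\dots,n\}$, of the sum over $i\in\mathcal I$, $j\notin\mathcal I$. Hence the first absolute moment is at most $8n^{-3/2}\max_{\mathcal I}\mathbb E|\sum_{i\in\mathcal I}a_iZ_i|$. Since $|\sum_{i\in\mathcal I}a_iZ_i|^2\le n\|S\|_{\rm op}\sum_ia_i^2$, this is at most $C\big(B_n(1+\sqrt{B_n})\big)^{1/2}\le C\bar B_n$.

It follows that $\operatorname{Var}_n(\xi U)=U^{\mathsf T}SU-|U|^4/n=|U|^2+O_P(\bar B_n)$.

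By (4) and (6), both $\|R(U)\|_n^2$ and $\int\hat U^2d\nu_n$ are $O_P(B_n)$. It remains to bound
$$\operatorname{Cov}_n(\xi U,R(U))=\mathbb P_n[\xi U(\hat\xi-\xi)\hat U]+\big\langle\hat U-U,\mathbb P_n[\xi^2U\Phi]\big\rangle_H-\mathbb P_n[\xi U]\,\mathbb P_nR(U).$$
The first term is $O_P(m/\sqrt n)$ by (2), (6) and (8). The last is $O_P(\bar B_n)$ because $\mathbb P_n[\xi U]=U^{\mathsf T}P[\xi\mathbf g]+|U|^2/\sqrt n=O_P(1+\sqrt{B_n})$. For the middle term, let $\phi$ run through an orthonormal basis of $H$. Then
$$\mathbb E\|P[\xi^2U\Phi]\|_H^2=\sum_\phi\sum_jP[\xi^2g_j\phi]^2\le C\sum_\phi\|\phi\|^2=C\,\mathbb Ek(X,X).$$
By (5), $\|\mathbb P_n[\xi^2U\Phi]\|_H=O_P(1+\sqrt{B_n})$, so the middle term is also $O_P(\bar B_n)$. Thus $Q(U)=|U|^2+O_P(\bar B_n)$, and (9) follows from (7).

*Step 4: The law of $|U|^2$.* By passing to subsequences, we may assume that $m$ is constant or tends to infinity. If $m$ is constant, then $B_n\to0$, and Lyapunov's theorem gives $|U|^2\leadsto\chi^2_m$.

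If $m\to\infty$, put $Z_{<j}=\sum_{i<j}Z_i$ and write
$$|U|^2-m=\operatorname{tr}(S-I)+\sum_j\frac2nZ_j^{\mathsf T}Z_{<j}.$$
The trace is $o_P(\sqrt m)$, and the sum is a martingale. We have $\mathbb E|Z_{<j}|^2=(j-1)m$ and $\operatorname{Var}|Z_{<j}|^2\le Cn^2(B_n+m)$. Hence the conditional variances add up to $2m(1+o_P(1))$. The fourth moments of the increments add up to at most
$$Cn^{-3}\big(n(\mathbb E|Z_1|^4)^2+n^2\,\mathbb E|Z_1|^4\big)\le C(B_n^2+B_n)=o(m^2).$$
The martingale central limit theorem [10, Corollary 3.1] gives $(|U|^2-m)/\sqrt{2m}\leadsto\mathcal N(0,1)$.

*Step 5: A lower bound for $Q$.* Put $\|h\|_\circ^2=\|\xi h\|_n^2+\int h^2d\nu_n$. Choose $\vartheta'\in(\vartheta,1)$ and $\eta>0$ with $\Pr(|\xi|>\eta|X)\ge\vartheta'$. Discard all observations with $|\xi_i|\le\eta$, and retain each of the others independently with probability $\vartheta'/\Pr(|\xi_i|>\eta|X_i)$. Retention is then independent of $X_i$, and w.h.p. at least $\vartheta n$ observations remain. By (1), w.h.p.
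$$s_n\|h\|^2\le C\|h\|_\circ^2\qquad\text{for all }h\in V_n.\tag{10}$$

To pass from $V_n$ to $G$, put $v_1=\xi\,\mathbb E[\kappa|X]/\mathbb E[\xi^2|X]$. Then $P[\kappa g\Phi]=P[v_1\xi g\Phi]$, so (5) gives
$$\|Kg-2\lambda_0g\|_H\le O_P(1)\|g\|_\circ+O_P(\delta)|g|.$$
Applying (10) to $h=Kg$, we obtain $\sqrt{s_n}\,|g|\le O_P(1)\|g\|_\circ+O_P(\delta)|g|$.

To account for the centring, put $v_2=1-\xi b(X)/\mathbb E[\xi^2|X]$. Then $\mathbb E[v_2\xi|X]=0$ and $\mathbb Ev_2>0$. The identity
$$\mathbb P_nv_2\cdot\mathbb P_n[\xi g]=\mathbb P_n[v_2\xi g]-\operatorname{Cov}_n(v_2,\xi g)$$
and (5) give $|\mathbb P_n[\xi g]|\le O_P(1)\operatorname{Var}_n(\xi g)^{1/2}+O_P(\delta)|g|$. Together with (6), this yields $\|g\|_\circ\le O_P(1)Q(g)^{1/2}+O_P(\delta)|g|$. Since $\delta^2/s_n\le B_n/(ms_n)\to0$, the terms containing $\delta$ can be absorbed. Uniformly in $g\in G$,
$$s_n|g|^2\le O_P(1)\,Q(g).\tag{11}$$

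*Step 6: Conclusion.* Completing the square gives
$$W=2\mathcal L(U)-Q(U)+\sup_{0\ne h\in G}\frac{(\mathcal L(h)-Q(U,h))^2}{Q(h)}.\tag{12}$$
Here
$$\begin{aligned}Q(U,h)-U^{\mathsf T}h={}&h^{\mathsf T}(S-I)U-n^{-1}|U|^2U^{\mathsf T}h+\operatorname{Cov}_n(\xi U,R(h))\\&+\operatorname{Cov}_n(R(U),\hat\xi\hat h)+\tau^2\int\hat U\hat h\,d\nu_n .\end{aligned}$$
By the Cauchy–Schwarz inequality and the preceding estimates, each of the last four terms is at most $O_P(\sqrt{B_n})\big(|h|+Q(h)^{1/2}\big)$ in absolute value. The same holds for the first term. Indeed,
$$(S-I)U=n^{-3/2}\sum_{i\ne j}M_iZ_j+n^{-3/2}\sum_ia_iZ_i.$$
The first vector has second moment at most $CB_n$. The inner product of the second with $h$ is at most $O_P(\sqrt{B_n})(h^{\mathsf T}Sh)^{1/2}$ in absolute value, and $(h^{\mathsf T}Sh)^{1/2}\le Q(h)^{1/2}+O_P(\delta)|h|$.

By (7) and (11), the supremum in (12) is $(o_P(1)+O_P(B_n))/s_n=o_P(\sqrt m)$. Hence $W=|U|^2+o_P(\sqrt m)$, and Step 4 completes the proof. □

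### Proof of Corollary 3.3

Apply (M) to the first $\lfloor n/2\rfloor$ observations, with $E=V_n$, $A=\emptyset$ and $\beta=\|\Gamma_n\|_\infty$. This gives (1) with $\vartheta=1/2$ and $s_n=1/5$. For the last assertion, use $\int\Gamma_n^2dP_X\le m\|\Gamma_n\|_\infty$. □

### Reduction to polynomials

**Lemma 6.1.** *Let $k$ and $\psi$ be as in Assumption 3.4. Fix $\varepsilon>0$ and put $r=\lceil\varepsilon m+l^2\rceil$. For large $n$, the following holds for all positions of the points.*

*(a) For every $h\in V_n$ there is a $p\in\mathcal P_{m+2r}$ with $\|h-p\|_\infty\le e^{-r}\|h\|_\infty$.*

*(b) If $m\ge2r$, there is a linear map $p\mapsto h$ from $\mathcal P_{m-2r}$ to $V_n$ with $\|h-p\|_\infty\le e^{-r}\|p\|_\infty$.*

**Proof.** We have $V_n=e^{-\gamma x^2}\mathcal E$, where $\mathcal E$ is the solution space of $\prod_j(\partial-2\gamma t_j)u=0$. Write the remainder of $z^N$ modulo $\prod_j(z-2\gamma t_j)$ in Newton form. The absolute values of its coefficients sum to at most
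$$\sum_j\binom Nj(2\gamma)^{N-j}(1+2\gamma)^j=C_0^N,\qquad C_0=1+4\gamma.$$
Hence $|u^{(N)}(x)|\le C_0^N\max_{j<m}|u^{(j)}(x)|$ for $u\in\mathcal E$.

Every $p\in\mathcal P_N$ satisfies $|p(z)|\le5^N\|p\|_\infty$ for $|z|\le2$. Cauchy's estimate then gives $\|p^{(j)}\|_\infty\le j!\,5^N\|p\|_\infty$. Also, $(5C_0)^{m+r}/r!\le e^{-2r}$ for large $n$, because $m\le r/\varepsilon$.

Let $u\in\mathcal E$, $D=\max_{j<m}\|u^{(j)}\|_\infty$ and $N=m+r$. The Taylor polynomial $p$ of $u$ at $0$ of degree $N-1$ satisfies $\|(u-p)^{(j)}\|_\infty\le C_0^ND/(N-j)!$ for $j<m$. Using $m!/N!\le1/r!$, we get
$$D\le m!\,5^N\|u\|_\infty+2e^{-2r}D.$$
Thus $D\le2\,m!\,5^N\|u\|_\infty$ and $\|u-p\|_\infty\le2e^{-2r}\|u\|_\infty$.

Conversely, given $p\in\mathcal P_{m-r}$, let $u\in\mathcal E$ have the same derivatives of orders $0,\dots,m-1$ at $0$. Then
$$\|u-p\|_\infty\le(m-r)!\,5^m\|p\|_\infty\sum_{N\ge m}\frac{C_0^N}{N!}\le Ce^{-2r}\|p\|_\infty.$$
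Finally, the entire functions $e^{\pm\gamma x^2}$ are within $e^{-2r}$ of their Taylor polynomials of degree $r$. Multiplying by these polynomials proves both assertions. □

For the designs of Assumption 3.4, and also for $q=0$, the classical bounds for Jacobi polynomials [16, Theorem 7.32.2] give
$$p(\cos\theta)^2\le CN(\sin\theta+1/N)^{-q}\|p\|^2,\qquad p\in\mathcal P_N,\ N\ge1.\tag{13}$$
Consequently, the error in Lemma 6.1(a) is at most $n^{-10}\|p\|$ for large $n$. With $\bar m=m+l^2$, it follows that
$$\Gamma_n(\cos\theta)\le C\bar m\,(\sin\theta+1/\bar m)^{-q}.\tag{14}$$
For $q\ge1$, integration gives
$$\int\Gamma_n^2\,dP_X+m\int_0^\pi(1+\Gamma_n(\cos\theta))\,d\theta\le C\bar m^{q+1}l.\tag{15}$$

### Proof of Proposition 3.6

Write $X_i=\cos\theta_i$ and $\theta_i=Tw_i/N$. The angles have density $\rho(\cos\theta)\sin^q\theta/J_q$. By reflection, we may assume that $\rho(1)=\rho_*$. Uniformly for $0<w\le Cl^2$, the points $w_1,\dots,w_n$ then have intensity
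$$(1+o(1))\,Tw^q/J_q.\tag{16}$$
At the other endpoint, (16) is a lower bound. Define the boundary zone
$$A=\{\cos\theta:\ \theta\in[0,\pi],\ \min(\theta,\pi-\theta)\le l^3/N\}.$$
It satisfies $nP_X(A)\le l^C$.

*Upper bound.* Outside the zone, an angular interval of length $1/(4N)$ contains at least $cl^2$ observations on average. So w.h.p. the $\theta_i$, together with $O(l^3)$ deterministic grid angles in the zone, are $1/(2N)$-dense in $[0,\pi]$. By Bernstein's inequality for trigonometric polynomials, $\|p\|_\infty$ is at most twice the maximum of $|p(\cos\theta)|$ over these angles.

It therefore suffices to bound $p$ at one grid angle $Tw_0/N$, with $0\le w_0\le Cl^2$, up to a failure probability $O(l^{-4})$. The angles near $\pi$ are treated in the same way. The function $F(\zeta)=p(\cos(T\zeta/N))$ is even and entire, and $|F(\zeta)|\le\|p\|_\infty e^{T|\operatorname{Im}\zeta|}$.

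We use a superposition of Green functions, in the spirit of [3, 14]. Fix $\eta>0$, put $R_s=((1+\eta)s)^{1/q}$, and define
$$u(\zeta)=\int_0^{1+\eta}\operatorname{Re}\sqrt{R_s^2-\zeta^2}\;ds,$$
with the principal square root. Then $u(\zeta)\ge(1+\eta)|\operatorname{Im}\zeta|$. On the real line, $0\le u\le u(0)=c_q(1+\eta)^{1+2/q}$. The function $u$ is continuous and subharmonic, and its Riesz measure is carried by $\mathbb R$. The jump of the normal derivative gives its density
$$\mu(t)=\frac1\pi\int_0^{1+\eta}\frac{|t|\,1\{R_s<|t|\}}{\sqrt{t^2-R_s^2}}\,ds\le\frac{q|t|^q}{\pi(1+\eta)}\int_0^1\frac{v^{q-1}\,dv}{\sqrt{1-v^2}}=\frac{|t|^q}{(1+\eta)J_q}.$$
The last equality is $J_{q-1}J_q=2\pi/q$. The density $\mu$ is bounded, since the integrand in its definition is bounded for $|t|\ge2R_{1+\eta}$.

Choose a constant $M$ with $\eta M/2\ge u(0)+3\eta+1$, and let $\mathcal I=[w_0-M-1,\,w_0+M+1]\cap[0,\infty)$. By (16), we can thin the sample independently so that the retained points $w_j$ have intensity exactly $T\mu1_{\mathcal I}$. Put
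$$\phi_\zeta(t)=\log\frac{|\zeta^2-t^2|}{1+w_0},\qquad\Xi(\zeta)=\sum_j\phi_\zeta(w_j)-T\int_{\mathcal I}\phi_\zeta\,\mu\,dt .$$
In the disc $|\zeta-w_0|<M+1$, the function $u(\zeta)-\int_{\mathcal I}\phi_\zeta\mu\,dt$ is harmonic. It is therefore the real part of a holomorphic function $\Psi$. Define
$$\Omega(\zeta)=\exp\Big(T\Psi(\zeta)+\frac{T\eta}{2M}(\zeta-w_0)^2\Big)\prod_j\frac{\zeta^2-w_j^2}{1+w_0}.$$
Then
$$\log|\Omega(\zeta)|=Tu(\zeta)+\frac{T\eta}{2M}\operatorname{Re}(\zeta-w_0)^2+\Xi(\zeta).\tag{17}$$

Uniformly in $w_0$ and in $\zeta$ in the disc, $\int_{\mathcal I}e^{|\phi_\zeta|/4}dt\le C$. Hence, for $|s|\le1/8$,
$$\mathbb Ee^{s\Xi(\zeta)}\le\exp\Big(T\int_{\mathcal I}(e^{s\phi_\zeta}-1-s\phi_\zeta)\mu\,dt\Big)\le e^{Cs^2T}.$$
This gives $\Pr(|\Xi(\zeta)|>\eta T)\le Ce^{-cT}$. Let $\Xi_j$ be $\Xi$ with the $j$th summand omitted. Conditionally on a retained point $w_j$, the same bound holds for $\Xi_j(\pm w_j)$. Consequently, all of the following hold with probability $1-O(l^{-4})$.

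- There are at most $CT$ retained points, and every $\pm w_j$ has distance at least $l^{-5}$ from $0$, $w_0$ and $w_0\pm M$.
- $|\Xi(w_0)|\le\eta T$, and $|\Xi_j(z)|\le\eta T$ for every zero $z=\pm w_j$ in the disc.
- $|\Xi|\le2\eta T$ on the circle $|\zeta-w_0|=M$.

For the last item, use a net of $\lceil l^6\rceil$ equidistant points on the circle. By the first item, the sum in $\Xi$ has Lipschitz constant $O(l^6)$ there. The functions $\zeta\mapsto\int_{\mathcal I}\phi_\zeta\mu\,dt$ are equicontinuous because $\mu$ is bounded.

On this event, (17) gives $|\Omega(w_0)|\le e^{(u(0)+\eta)T}$. The zeros $z$ inside the circle are almost surely simple and satisfy $|\Omega'(z)(z-w_0)|\ge l^{-C}e^{-\eta T}$. On the circle, with $y=\operatorname{Im}\zeta$,
$$\frac{\log|\Omega(\zeta)|}T\ge(1+\eta)|y|+\frac\eta{2M}(M^2-2y^2)-2\eta\ge|y|+\frac{\eta M}2-2\eta .$$
The residue theorem states that
$$\frac{F(w_0)}{\Omega(w_0)}=\frac1{2\pi i}\oint_{|\zeta-w_0|=M}\frac{F(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-w_0)}-\sum_z\frac{F(z)}{\Omega'(z)(z-w_0)}.$$
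Each $F(z)$ is a value of $p$ at an observation. Thus, simultaneously for all $p\in\mathcal P_N$,
$$|F(w_0)|\le e^{-T}\|p\|_\infty+l^Ce^{(u(0)+2\eta)T}\max_i|p(X_i)|.$$
Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* We prove a little more. For every sufficiently small $\eta>0$, there is w.h.p. a polynomial $p_0\in\mathcal P_N$ such that
$$\begin{gathered}|p_0|\le Cl\ \text{ on }[-1,\cos(T/N)]\cup\{X_1,\dots,X_n\},\\ p_0\ge-Cl\ \text{ on }[\cos(\eta T/N),1],\qquad p_0(1)\ge e^{(c_q-\eta^{3/2})T}.\end{gathered}\tag{18}$$
It is a weighted Faber polynomial. The formula
$$1+x(z)=\tfrac14\big(1+\cos(T/N)\big)(z+2+z^{-1})$$
maps $\{|z|>1\}$ conformally onto the complement of $[-1,\cos(T/N)]$. For $0\le w<1$, the point $\cos(Tw/N)$ has a real preimage $z(w)>1$, given by
$$\cosh\big(\tfrac12\log z(w)\big)=\frac{\cos(Tw/2N)}{\cos(T/2N)}.$$
It follows that $N\log z(0)=T(1+o(1))$ and, uniformly in $0<w<1$,
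$$\frac{z(0)-z(w)}{z(0)z(w)-1}=(1+o(1))e^{-\Theta(w)},\qquad\Theta(w)=\log\frac{1+\sqrt{1-w^2}}{1-\sqrt{1-w^2}}.$$
Define
$$\Pi(z)=z^N\prod_{i:\,w_i<1}\frac{z-z(w_i)}{z\,z(w_i)-1},$$
where the factors with $w_i<\eta$ are taken twice. Then $|\Pi|=1$ on the unit circle, and $\Pi(z(w))\ge0$ for $w\le\eta$.

Since $\Theta'(w)=-2/(w\sqrt{1-w^2})$, integration by parts gives $\int_0^1\Theta(w)w^q\,dw=J_q/(q+1)$. By (16) and Chebyshev's inequality,
$$\frac{\log\Pi(z(0))}T\ \longrightarrow\ 1-\frac1{q+1}-\frac1{J_q}\int_0^\eta\Theta(w)w^q\,dw=c_q-O\big(\eta^2\log(1/\eta)\big)$$
in probability.

Expand $\Pi(z)=\sum_{j\le N}\pi_jz^j$ on $|z|\ge1$. The coefficients are real. Define $p_0\in\mathcal P_N$ by
$$p_0(x(z))=\pi_0+\sum_{j=1}^N\pi_j(z^j+z^{-j}).$$
The Lebesgue constants of Fourier partial sums are $O(\log N)$, so $|p_0(x(z))|\le Cl$ on the unit circle. The difference $p_0(x(z))-\Pi(z)$ contains only negative powers of $z$. By the maximum principle, it is bounded by $Cl$ on $|z|\ge1$. This proves (18). □

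**Lemma 6.2.** *In the setting of Proposition 3.6, let $A$ be the boundary zone and fix $\varepsilon\in(0,c_q)$. The following hold w.h.p.*

*(a) $\|p\|^2\le e^{2(c_q+\varepsilon)T}\|p\|_n^2$ for all $p\in\mathcal P_N$.*

*(b) If $b$ has nonzero limits at $\pm1$, there is a polynomial $p$ of degree at most $(1+4\varepsilon)N$ with*
$$\max_i|p(X_i)|\le Cl,\qquad|p|\le n^{-10}\text{ on }A^c,\qquad\|p\|_\infty\le n^C,\qquad n\Big|\int pb\,dP_X\Big|\ge e^{(c_q-\varepsilon)T}.$$

**Proof.** (a) By (13), $p(x)^2\le Cnl^{-2}\|p\|^2$ outside $A$. Hence (M) gives $\frac12\|p\|^2\le\|p\|_n^2+P_X(A)\|p\|_\infty^2$. Now use Proposition 3.6, together with $\max_ip(X_i)^2\le n\|p\|_n^2$ and $nP_X(A)\le l^C$.

(b) Let $D_{j,\theta}$ be the square of the Chebyshev polynomial of degree $j$ for the interval $[-1,\cos\theta]$, normalized by $D_{j,\theta}(1)=1$. Then
$$0\le D_{j,\theta}\le1\ \text{ on }[-1,1],\qquad D_{j,\theta}\le4e^{-2j\theta}\ \text{ on }[-1,\cos\theta].\tag{19}$$
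Choose $\eta\in(0,1)$ so small that (18) holds and $\eta_1=\eta^{3/2}$ satisfies $(2q+4)\eta_1<\varepsilon\eta$. With $j=\lfloor\varepsilon N\rfloor$, put
$$p=p_0\,D_{j,\eta T/N}\,D_{j,l^3/N}.$$
By Proposition 3.6, $\|p_0\|_\infty\le e^{(c_q+\eta_1)T}$ w.h.p. The first three assertions follow from (18) and (19).

The function $b$ is bounded. So the interval $[-1,\cos(\eta T/N)]$ contributes at most $1+l^Ce^{(c_q+\eta_1-\varepsilon\eta)T}$ to $n\int|pb|\,dP_X$. On the remaining interval, $b$ has constant sign, $|b|\ge c$, and $p\ge-Cl$. The negative part of $p$ contributes at most $l^C$ there. By Bernstein's inequality, $p(\cos\theta)\ge p(1)/2$ for $\theta\le ce^{-2\eta_1T}/N$. These angles contribute at least $l^{-C}e^{(c_q-(2q+3)\eta_1)T}$, which dominates the other terms. □

### Proof of Theorem 3.5

*Part (a).* By passing to subsequences, it suffices to treat two cases. If $m\le n^{1/(q+1)}/l$, then (14) and (15) show that Corollary 3.3 applies.

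Otherwise, $\sqrt m=n^{1/(2q+2)+o(1)}$ and $B_n\le l^C$. Put $N=\lfloor(1-\varepsilon_0/2)m_n^*\rfloor$, and choose $\varepsilon$ so small that $m+2r\le N$ in Lemma 6.1. Choose $\vartheta$ with $(1-\varepsilon_0/2)^{q+1}<\vartheta<1$. For the sample size $\lfloor\vartheta n\rfloor$, the corresponding $T$ satisfies
$$\frac{2c_qT}{l}\ \longrightarrow\ \frac1{2q+2}\Big(\frac{(1-\varepsilon_0/2)^{q+1}}\vartheta\Big)^{1/q}<\frac1{2q+2}.$$
Lemmas 6.2(a) and 6.1(a) therefore give (1) with $s_n=n^{-\beta}$ for some $0<\beta<1/(2q+2)$. Theorem 3.2 applies.

*A direction of failure.* For (b) and (c), we use the notation of the proof of Theorem 3.2 with $\nu_n=0$. Let $N=\lfloor\sigma_1m_n^*\rfloor$ for a constant $\sigma_1>1$, and suppose that $\liminf m/N>1$. Take $\varepsilon$ so small that $m-2r\ge\max\{(1+4\varepsilon)N,r\}$ for large $n$. Let $p$ be the polynomial of Lemma 6.2(b).

The formula for $\hat K$ also defines an operator on $C(\mathcal X)$, and $\hat K-2\lambda_0$ maps $C(\mathcal X)$ into $H$ with norm $O_P(1)$. If $\hat Kv=y$, then $2\lambda_0v=y-\hat K^{-1}(\hat K-2\lambda_0)y$, where the inverse is taken in $H$. Hence
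$$\|v\|_\infty\le O_P(1)\|\hat Kv\|_\infty\qquad\text{for all }v\in C(\mathcal X).\tag{20}$$
The functions $\Phi(t)$ are within $e^{-r}$ of their Taylor polynomials of degree $r$, uniformly in $t\in\mathcal X$. So Lemma 6.1(b) yields, w.h.p., an $h\in V_n$ with $\|h-\hat Kp\|_\infty\le n^Ce^{-r}$. Put $g=\sqrt nK^{-1}h\in G$. By (20), w.h.p.
$$\|n^{-1/2}\hat g-p\|_\infty\le n^{-10},\qquad n^{-1/2}|\hat g(X_i)|\le Cl\,1_A(X_i)+2n^{-10}.$$
Since $\sum_i(1+|\xi_i|)^21_A(X_i)=O_P(l^C)$, formulas (2) and (3) give
$$\mathcal L(g)=-n\int pb\,dP_X+O_P(l^C),\qquad Q(g)\le\|\hat\xi\hat g\|_n^2=O_P(l^C).\tag{21}$$
By Lemma 6.2(b), w.h.p.
$$\mathcal L(g)^2\ge n^{\beta_1-o(1)},\qquad\beta_1=\frac{\sigma_1^{1+1/q}(1-\varepsilon/c_q)}{2q+2}.\tag{22}$$

*Part (c).* Take $\varepsilon=1/20$, choose $\sigma_1$ so large that $\beta_1>a+2$, and put $\sigma=2\sigma_1$. Maximizing over the multiples of $g$ gives $W\ge n^{a+2}>n^a\chi^2_{m,\alpha}$ w.h.p.

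*Part (b).* By (c), we may assume that $m\le Cm_n^*$. Then $B_n\le l^C=o(\sqrt m)$, so Steps 2–4 of the proof of Theorem 3.2 apply. Take $\sigma_1=1+\varepsilon_0/2$, and take $\varepsilon$ so small that also $\beta_1>1/(2q+2)$.

By (14), $\int_A\Gamma_n\,dP_X\le Cl^3$. Therefore (6) and (8) give
$$\|\hat\xi\hat U1_A\|_n=O_P(l^C),\qquad\|\hat\xi\hat U\|_n=O_P(\sqrt m).$$
Furthermore, $\|\hat\xi\hat g1_{A^c}\|_n=O_P(n^{-9})$ and $\mathbb P_n[\hat\xi\hat g]=O_P(l^C/\sqrt n)$. With (21), these bounds show that $Q(U,g)=O_P(l^C)$. Now restrict the supremum defining $W$ to the line $U+tg$. By (9), Step 4, (21) and (22),
$$\begin{aligned}W&\ge2\mathcal L(U)-Q(U)+\sup_t\big\{2t(\mathcal L(g)-Q(U,g))-t^2Q(g)\big\}\\&\ge m-O_P(\sqrt m)+n^{\beta_1-o(1)}\end{aligned}$$
w.h.p. Since $\chi^2_{m,\alpha}=m+O(\sqrt m)$ and $\sqrt m=n^{1/(2q+2)+o(1)}$, the coverage tends to zero. □

### Proof of Theorem 3.7

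Here $\nu_n$ is $m/n$ times the arcsine law, and (15) gives $B_n\le C\bar m^{q+1}l/n$. If $m\le l^2$, then $B_n\to0$, and (1) holds with $s_n=1/5$ as in Corollary 3.3.

If $m>l^2$, apply (14) to the arcsine design. It gives $\|h\|_\infty^2\le Cn\int h^2d\nu_n$ for $h\in V_n$. Use (M) for the first $n'=\lfloor n/2\rfloor$ observations, with $A=\emptyset$ and
$$\|h\|_*^2=\|h\|^2+C_1l\int h^2d\nu_n,\qquad\beta=\frac{Cn}{C_1l}.$$
If $C_1$ is large enough, then w.h.p.
$$\frac1{n'}\sum_{i\le n'}h(X_i)^2+\frac{C_1l}2\int h^2d\nu_n\ge\frac12\|h\|^2\qquad\text{for all }h\in V_n.$$
This is (1) with $s_n=c/l$. We have $s_n\sqrt m\ge c$ and $B_n/(s_n\sqrt m)\le Cm^{q+1/2}l^2/n\to0$. Theorem 3.2 applies in both cases. □

### Proof for Example 5

The space $V_n$ is a tensor product of $d$ univariate spaces. By (14) and (15) with $q=1$,
$$\|\Gamma_n\|_\infty\le C(M+l^2)^{2d},\qquad\int\Gamma_n^2\,dP_X\le C(M+l^2)^{2d}l^d.$$
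Corollary 3.3 gives the first assertion.

For the second, let the vertex be $(1,\dots,1)$. Choose $\theta=\theta_n$ such that $M\theta/l\to\infty$ and $n\theta^{2d}\to0$. W.h.p. the box $[\cos\theta,1]^d$ contains no observation. Put $p(x)=\prod_{i=1}^dD_{\lfloor M/4\rfloor,\theta}(x_i)$. By (19), $p\ge0$, and outside the box $p$ is smaller than every power of $1/n$. By Bernstein's inequality, $p\ge c$ on a subset of the box of probability at least $cM^{-2d}\ge cn^{-2}$. Hence $|\int pb\,dP_X|\ge cn^{-2}$.

W.h.p., $\hat Kp-2\lambda_0p$ is uniformly smaller than every power of $1/n$. Apply Lemma 6.1(b), with $\varepsilon=1/10$, in each coordinate, and then use (20). This gives a $g\in G$ with $\|\hat g-p\|_\infty\le n^{-10}$ w.h.p. By (3), $|\mathcal L(g)|\ge cn^{-3/2}$ w.h.p. and $Q(g)=O_P(n^{-20})$. Thus $W\ge n^2>\chi^2_{m,\alpha}$ w.h.p. □
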